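# Sign representation of bent functions: a $2^{(2/3-o(1))n}$ lower bound for almost all functions from a spread

Claude

*Autonomous unpublished manuscript*

## Abstract

A real polynomial sign-represents a Boolean function (BF) if its sign gives the function value at every input. The least number of monomials needed, the threshold density, counts the input lines of a higher-order neuron that computes the function. Bent functions have been conjectured to attain the maximum threshold density, yet to our knowledge no lower bound for any of them has passed the exponent $n/2$ of Bruck's spectral bound. This paper raises the exponent to $2n/3$ for typical members of Dillon's partial spread construction. For every sufficiently large even $n$ and every spread of $\mathbb F_2^n$, all but a fraction $2^{-2^{n/6}}$ of the bent functions built from that spread have threshold density above $2^{2n/3}/n^5$, with no restriction on the coefficients. For the same functions, a polynomial with $d\le 2^{2n/3}/n^5$ monomials that never has the wrong sign is nonzero on at most $(1+o(1))d$ inputs, and the leading constant is sharp. We also show that every Maiorana–McFarland bent function has threshold density at most $3^{n/2}$. The lower bound does not name an explicit function, and the conjecture itself remains open.

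**Index terms** — Boolean Function, Bent Function, Partial Spread, Polynomial Threshold Density, Higher-Order Neuron, Sign-Representation

## 1 Introduction

A higher-order (sigma-pi) neuron multiplies some of its inputs together, weights the products and thresholds their sum. It has long served as a model of multiplicative processing in dendrites (Mel, 1994; Schmitt, 2005). On inputs from $\{-1,1\}$ such a neuron computes the sign of a multilinear polynomial, with one input line per monomial. The fewest monomials with which a Boolean function (BF) $f$ can be computed in this way is its threshold density $\pi(f)$. The largest threshold density among $n$-variable BFs is denoted by $\Pi(n)$. For large $n$, counting gives $\Pi(n)\ge 0.11\times 2^n$ (Saks, 1993; O'Donnell & Servedio, 2003), and Oztop (2006) proved $\Pi(n)\le 0.75\times 2^n$. Neither argument says which functions are hard.

Sezener and Oztop (2015) proposed an answer. From computations in up to six variables, they conjectured that a bent function attains $\Pi(n)$ in every even dimension. They also showed that the quadratic ("Simple") bent functions need at most $3^{n/2}$ monomials, so the conjecture requires other bent functions to be much harder. Oztop and Asada (2020) later gave small integer coefficients for representations of bent functions with $0.75\times2^n$ monomials.

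On the side of lower bounds, the two standard methods stop at the same place. The spectral bound of Bruck (1990) gives exactly $2^{n/2}$ for a bent function. Direct counting gives at most $O(2^{n/2})$, because the largest known families of bent functions have only $2^{O(n2^{n/2})}$ members (Potapov, Taranenko, & Tarannikov, 2021; Haugland, 2025). To our knowledge, bent functions were not known to need $2^{(1/2+\varepsilon)n}$ monomials for any fixed $\varepsilon>0$.

Here we prove such a bound for the functions of Dillon (1974), which are constant on the nonzero vectors of each member of a spread. For large even $n$ and any spread, almost all of these bent functions satisfy

$$\pi(f)>2^{2n/3}/n^5 .$$

This follows from a description of their sparse weak representations, that is, of the sparse polynomials that may vanish but never have the wrong sign (Theorem 6.1). Each of these functions has a weak representation with only $2^{n/2}$ monomials, so no bound that applies equally to weak representations could give the result. We also extend the upper bound $3^{n/2}$ to the whole Maiorana–McFarland class (Theorem 3.1). Our lower bound is still below $3^{n/2}$, and Section 6.2 states what this leaves open.

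The proof first subtracts the obvious weak representations exactly, however large their coefficients are. It then shows that any remainder would reveal the values of the function on many members of the spread from a much shorter list of monomials. Few functions can be compressed in this way.

Several tools are borrowed. Sampling monomials in proportion to their coefficients is due to Bruck and Smolensky (1992) in this setting, and is also known as Maurey's method. Its use in covering arguments is familiar from compressed sensing (Rudelson & Vershynin, 2008). We take medians of independent estimates as in Alon, Matias, and Szegedy (1999). Lemma 4.2 uses an $L^2$ argument in the style of Córdoba (1977), and Lemma 4.3 rests on the classical factorization of a function as a convolution (Rudin, 1962).

## 2 Sign-representation and spreads

In this section we fix the notation and collect the geometric facts used later. Throughout, $n=2m$ is even and $q=2^m$, unless stated otherwise.

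### 2.1 Spectral representation

We identify $\{-1,1\}^n$ with $G=\mathbb F_2^n$, so that the monomials are the functions $\chi_a(x)=(-1)^{a\cdot x}$, $a\in G$. Write $\mathbb E_x$ for the average over $G$. Every real function on $G$ has a unique expansion

$$u=\sum_a\hat u(a)\chi_a,\qquad \hat u(a)=\mathbb E_x\,u(x)\chi_a(x).$$

Its *spectral support* is the set of $a$ with $\hat u(a)\ne0$. We use the norms

$$\|u\|_1=\mathbb E_x|u(x)|,\qquad \|u\|_2^2=\mathbb E_x u(x)^2=\sum_a\hat u(a)^2,\qquad \|u\|_{\rm sp}=\sum_a|\hat u(a)|.$$

Note that $|\hat u(a)|\le\|u\|_1$ and $|u(0)|\le\|u\|_{\rm sp}$. The convolution $(u*v)(x)=\mathbb E_y\,u(y)v(x+y)$ has coefficients $\hat u(a)\hat v(a)$.

**Definition.** A polynomial $p$ *sign-represents* $f:G\to\{-1,1\}$ if $fp>0$ everywhere. It is a *weak representation* of $f$ if $fp\ge0$ everywhere and $p$ is not identically zero (Aspnes, Beigel, Furst, & Rudich, 1994).

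**Definition (Bent function).** A BF $f$ is *bent* if $|\hat f(a)|=1/q$ for all $a$ (Rothaus, 1976).

### 2.2 Bent functions from a spread

A *spread* is a family $L_0,\dots,L_q$ of $m$-dimensional subspaces of $G$, any two of which meet only in $0$. Each nonzero vector then lies in exactly one member. The one-dimensional subspaces of $\mathbb F_q^2$ give an example for every even $n$.

Call $g\in\{-1,1\}^{q+1}$ *balanced* if $\sum_i g_i=\pm1$. For balanced $g$ put

$$f_g=\sum_{i=0}^q g_i\,\mathbf 1_{L_i}.$$

This BF equals $g_i$ on $L_i\setminus\{0\}$ and equals $\sum_i g_i$ at the origin. We call the functions $f_g$ the *bent functions from the spread*.

**Lemma 2.1** (Dillon, 1974). The subspaces $L_i^\perp$ also form a spread, and each $f_g$ is bent.

*Proof.* For $i\ne j$ we have $L_i^\perp\cap L_j^\perp=(L_i+L_j)^\perp=\{0\}$. The coefficient function of $\mathbf 1_{L_i}$ is $q^{-1}\mathbf 1_{L_i^\perp}$. Hence $\hat f_g=q^{-1}\sum_i g_i\mathbf 1_{L_i^\perp}$, which takes only the values $\pm1/q$. ∎

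### 2.3 Lines of monomials

We call the indices $i$ *directions*, and the cosets of $L_i^\perp$ the *lines* of direction $i$. The notation $\ell\parallel i$ means that $\ell$ has direction $i$, and $\ell_i(a)=a+L_i^\perp$. Each line has $q$ points, and two distinct points lie on exactly one line. Two lines of different directions meet in exactly one point.

For a function $W$ on $G$, write $W(\ell)=\sum_{a\in\ell}W(a)$. For real functions $u,v$ define

$$B_i(u,v)=\frac1q\sum_{x\in L_i\setminus\{0\}}u(x)v(x),\qquad v[\ell]=\hat v(\ell)-\frac{v(0)}q .$$

**Lemma 2.2.** For every real function $v$ and direction $i$,

$$\frac1q\sum_{x\in L_i}v(x)^2=\sum_{\ell\parallel i}\hat v(\ell)^2,\qquad B_i(\chi_a,v)=v[\ell_i(a)],\qquad B_i(v,v)=\sum_{\ell\parallel i}v[\ell]^2 .$$

Moreover, $\sum_i B_i(v,v)\le q\|v\|_2^2$.

*Proof.* The average of $\chi_a\chi_b$ over $L_i$ is $1$ if $\ell_i(a)=\ell_i(b)$, and $0$ otherwise. This gives the first identity, and also the second once the term $x=0$ is removed. For the third, apply the first to $v-v(0)\mathbf 1_{\{0\}}$, whose coefficients are $\hat v(a)-v(0)/q^2$. The inequality holds because the sets $L_i\setminus\{0\}$ are disjoint. ∎

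**Lemma 2.3.** Let $W\ge0$ satisfy $\sum_aW(a)\le A$ and $\sum_aW(a)^2\le\omega^2$, where $\omega>0$.

(a) For any numbers $y_\ell\in[0,Y]$ indexed by the lines, $\sum_\ell y_\ell W(\ell)\le AY+\omega\sum_\ell y_\ell$.

(b) If $\theta\ge2\omega$, the sum of $W(\ell)$ over the lines with $W(\ell)>\theta$ is at most $2A$. In particular, there are at most $2A/\theta$ such lines.

*Proof.* Let $\mathcal L$ be a set of lines, and let $\delta(a)$ count those through $a$. Two lines share at most one point, so $\sum_a\delta(a)(\delta(a)-1)\le|\mathcal L|^2$. Since $\delta\le1+\sqrt{\delta(\delta-1)}$, the Cauchy–Schwarz inequality gives

$$\sum_{\ell\in\mathcal L}W(\ell)=\sum_aW(a)\delta(a)\le A+\omega|\mathcal L|. \tag{1}$$

For (a), apply (1) to $\{\ell:y_\ell>s\}$ and integrate over $0\le s\le Y$. For (b), take $\mathcal L=\{\ell:W(\ell)>\theta\}$. Then $\omega|\mathcal L|$ is at most half of the left side of (1). ∎

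## 3 Upper bound for Maiorana–McFarland functions

Before turning to lower bounds, we show that the other classical family of bent functions cannot contain the hardest BFs in high dimensions. The tool is the usual dominance trick for decision lists.

**Lemma 3.1.** Let $f_0$ and $f_1$ be obtained from a BF $f$ by fixing one variable $z\in\mathbb F_2$ to $0$ and to $1$. Then $\pi(f)\le\pi(f_0)+2\pi(f_1)$.

*Proof.* Let $p_0,p_1$ be minimal sign-representations of $f_0,f_1$. The polynomial $p_0+\lambda(1-(-1)^z)p_1$ equals $p_0$ when $z=0$. For large $\lambda$, it has the sign of $p_1$ when $z=1$. ∎

The Maiorana–McFarland functions (McFarland, 1973) are $f(x,y)=(-1)^{x\cdot\phi(y)+\psi(y)}$, where $x,y\in\mathbb F_2^m$, $\phi$ is a permutation of $\mathbb F_2^m$ and $\psi:\mathbb F_2^m\to\mathbb F_2$ is arbitrary.

**Theorem 3.1.** Every Maiorana–McFarland function, and every BF affinely equivalent to one, has threshold density at most $3^{n/2}$. For large $n$, none of them attains $\Pi(n)$.

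*Proof.* Once $y$ is fixed, $f$ is a signed monomial and has density $1$. Applying Lemma 3.1 to the $m$ variables of $y$ gives $\pi(f)\le3^m$. Affine equivalence only permutes monomials and changes their signs. Finally, $3^{n/2}<0.11\times2^n\le\Pi(n)$ for large $n$. ∎

## 4 Weak representations with few monomials

From now on a spread is fixed and $n$ is large. All implied constants, and the meaning of "large", are independent of the spread. Put

$$K=\frac{q^{1/3}}{n^5},\qquad A=\sqrt{33Kq},\qquad T=\frac q{8A}.$$

Then $Kq=2^{2n/3}/n^5$ and

$$T=\Theta(q^{1/3}n^{5/2}),\qquad A/T=264K,\qquad A^3=O(q^2n^{-15/2}). \tag{2}$$

For large $n$ we also have $1\le K$, $\;K^2\le A$, and $32K\le\min(T/60,\,q/16)$.

### 4.1 Heavy lines

For a line $\ell=a+L_i^\perp$ let

$$e_\ell=\sum_{b\in\ell}\chi_b=q\,\chi_a\mathbf 1_{L_i}.$$

This polynomial has $q$ monomials and vanishes outside $L_i$.

**Definition.** A line is *heavy* for $p$ if it contains at least $q/16$ points of the spectral support of $p$. The polynomial $p$ is *elementary* if it is a linear combination of the $e_\ell$ with $\ell$ heavy for $p$.

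**Lemma 4.1.** Let $p$ have $d\le Kq$ monomials. Then fewer than $32K$ lines are heavy. If $p$ is elementary, it is nonzero on at most $(1+2^{-n/3})d$ inputs.

*Proof.* Any $j$ heavy lines, with $1\le j\le q/16$, cover at least $jq/16-\binom j2>jq/32$ points of the spectral support. Hence $j<32K\le q/16$. So $j=q/16$ is impossible, and the first claim follows.

Suppose that $p=\sum\lambda_\ell e_\ell$ is elementary, with $j$ nonzero coefficients $\lambda_\ell$. Each of these $j$ lines has at least $q-32K$ points that lie on no other heavy line, and $\hat p=\lambda_\ell$ at those points. Thus $d\ge j(q-32K)$. On the other hand, $p$ is nonzero on at most $jq$ inputs, and $q/(q-32K)\le1+q^{-2/3}$. ∎

### 4.2 Removing the elementary part

A non-elementary polynomial may be dominated by its elementary part by an arbitrarily large factor. We therefore subtract that part and rescale what remains. The next lemma shows that the remainder cannot concentrate on a few members of the spread.

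**Lemma 4.2.** Suppose that $f_g$ has a non-elementary weak representation $p$ with at most $Kq$ monomials. Then there are a set $I$ of at most $32K$ directions, a set $S\subseteq G$ with $|S|\le A^2$, and a function $u$ with spectral support in $S$ and $\|u\|_2=1$, such that

(a) $f_gu\ge0$ outside $\bigcup_{i\in I}L_i$;

(b) $\sum_{i\notin J}B_i(u,u)\ge3q/4$ for every nonempty set $J$ of at most $T$ directions.

*Proof.* Let $I$ be the set of directions of the heavy lines. Let $S$ be the union of the heavy lines and the spectral support of $p$. By Lemma 4.1, $|S|\le33Kq=A^2$. A line that is not heavy has at most $q/16+32K\le q/8$ points in $S$.

Subtract from $p$ its orthogonal projection onto the span of the $e_\ell$ with $\ell$ heavy. The result is nonzero because $p$ is not elementary. Divide it by its norm and call it $u$. Its spectral support lies in $S$. Outside $\bigcup_{i\in I}L_i$ it is a positive multiple of $p$, which proves (a). Orthogonality to $e_\ell$ says that

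$$\hat u(\ell)=0\quad\text{for every heavy line }\ell. \tag{3}$$

For (b), put $\Sigma_i=\sum_{\ell\parallel i}\hat u(\ell)^2$ and $\Sigma=\sum_{i\in J}\Sigma_i$. Then

$$\Sigma=\sum_{a\in S}\hat u(a)\sum_{i\in J}\hat u(\ell_i(a)).$$

Since $\|u\|_2=1$, the Cauchy–Schwarz inequality gives

$$\Sigma^2\le\sum_{i,j\in J}\ \sum_{a\in S}\hat u(\ell_i(a))\,\hat u(\ell_j(a)).$$

By (3), the terms with $i=j$ contribute at most $(q/8)\Sigma$. For $i\ne j$, a point $a$ is determined by the pair $(\ell_i(a),\ell_j(a))$. The inner sum is then at most

$$\sqrt{|S|}\sqrt{\Sigma_i\Sigma_j}\le A(\Sigma_i+\Sigma_j)/2 .$$

Hence $\Sigma^2\le(q/8+|J|A)\Sigma$, and so $\Sigma\le q/4$.

By Lemma 2.2, the sum of $u(x)^2$ over $\bigcup_{i\in J}L_i$ is at most $q\Sigma\le q^2/4$. This union contains the origin, and the sum over all of $G$ is $q^2$. This proves (b). ∎

### 4.3 A nonnegative majorant

The quantity $B_i(u,u)$ measures the size of $u$ on $L_i$ but loses its sign. The quantity $B_i(u,|u|)$ keeps the sign, but $|u|$ may have a large spectral norm. We replace $|u|$ by a larger function whose spectral norm is controlled.

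**Lemma 4.3.** Let $u$ and $I$ be as in Lemma 4.2. There is a function $w$ such that

$$\|u\|_{\rm sp}\le A,\quad \|w\|_{\rm sp}\le A,\quad \|u\|_1\le\frac{3A}q,\quad \|u\|_2=1,\quad \|w\|_2\le99K, \tag{4}$$

and $g_iB_i(u,w)\ge0$ for every $i\notin I$. Moreover, for some integer $r$ with $T/2<r\le q+1$, at least $r$ directions $i\notin I$ satisfy

$$g_iB_i(u,w)\ge\frac q{rn}. \tag{5}$$

*Proof.* We have $\|u\|_{\rm sp}\le\sqrt{|S|}\le A$. Let $X=\bigcup_{i\in I}L_i$. By Lemma 4.2(a), $|u|\le f_gu+2|u|\mathbf 1_X$. Since $f_g$ is bent and $|X|\le32Kq$,

$$\|u\|_1\le\frac{\|u\|_{\rm sp}}q+2\sqrt{\frac{32K}q}\le\frac{3A}q .$$

Let $\kappa=\sum_{a\in S}\chi_a$, so that $u=u*\kappa$ and $\|\kappa\|_2\le A$. Put

$$w=|u|*|\kappa| .$$

Then $w\ge|u|$ pointwise. The coefficients of $w$ are products of the coefficients of $|u|$ and $|\kappa|$. Therefore

$$\|w\|_{\rm sp}\le\|u\|_2\|\kappa\|_2\le A,\qquad \|w\|_2\le\|u\|_1\|\kappa\|_2\le 3A^2/q=99K .$$

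For $i\notin I$ we have $g_iu=|u|$ on $L_i\setminus\{0\}$, and so $g_iB_i(u,w)\ge B_i(u,u)\ge0$.

List the numbers $B_i(u,u)$ with $i\notin I$ as $b_1\ge b_2\ge\cdots$. Apply Lemma 4.2(b) to $I$ together with the first $\lfloor T/2\rfloor$ directions of this list. It gives $\sum_{j>T/2}b_j\ge3q/4$. If $b_j<q/(jn)$ held for all $j>T/2$, this sum would be at most $(q/n)\ln(q+1)<q/2$. Hence $b_r\ge q/(rn)$ for some $r>T/2$, and the first $r$ directions satisfy (5). ∎

## 5 Recovering signs from a few monomials

In this section we show that the signs in (5) can be recovered, apart from a few exceptions, from far fewer than $r$ bits. For an integer $r$ with $T/2<r\le q+1$, put

$$k=\left\lfloor\frac r{20n^2}\right\rfloor,\qquad \tau=\frac q{2rn}.$$

By (2), for large $n$ we have $k\ge r/(40n^2)\ge K$.

### 5.1 Sampling the monomials

Let $u,w$ satisfy (4), and write $U=|\hat u|$ and $W=|\hat w|$. A *sample of $u$* is the random function that equals $A\,\mathrm{sgn}(\hat u(a))\chi_a$ with probability $U(a)/A$, for each $a$, and equals $0$ with the remaining probability. Its mean is $u$. Samples of $w$ are defined likewise.

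Let $\tilde u$ and $\tilde w$ be the averages of $k$ samples of $u$ and $k$ samples of $w$, all independent. Then $B_i(\tilde u,\tilde w)$ has mean $B_i(u,w)$.

**Lemma 5.1.** For all but at most $r/15$ directions $i$, the variance of $B_i(\tilde u,\tilde w)$ is at most $\tau^2/16$.

*Proof.* We first bound the variance by three sums over lines, and then estimate each sum.

*The variance.* The estimate is an average of $k^2$ terms of the form $Z=B_i(\xi,\eta)$, where $\xi$ is a sample of $u$ and $\eta$ is a sample of $w$. Terms that share no sample are independent. Terms that share only $\xi$ have covariance $\mathrm{Var}\,B_i(\xi,w)$, and similarly for $\eta$. Thus

$$\mathrm{Var}\,B_i(\tilde u,\tilde w)\le\frac{\mathbb EZ^2}{k^2}+\frac{\mathbb E\,B_i(\xi,w)^2+\mathbb E\,B_i(u,\eta)^2}k .$$

Define

$$\alpha_i=\sum_{\ell\parallel i}U(\ell)W(\ell),\qquad \beta_i=\sum_{\ell\parallel i}U(\ell)\,w[\ell]^2,\qquad \gamma_i=\sum_{\ell\parallel i}W(\ell)\,u[\ell]^2 .$$

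The value $B_i(\chi_a,\chi_b)$ is $1-1/q$ if $\ell_i(a)=\ell_i(b)$, and $-1/q$ otherwise. Together with Lemma 2.2, this gives

$$\mathrm{Var}\,B_i(\tilde u,\tilde w)\le\frac{A^2}{k^2}\Big(\alpha_i+\frac{A^2}{q^2}\Big)+\frac Ak(\beta_i+\gamma_i). \tag{6}$$

*Regular directions.* Put $\theta=240A/T$. By (2), $198K\le\theta=O(K)$. Call a direction *regular* if $U(\ell)\le\theta$ and $W(\ell)\le\theta$ for all of its lines. By (4) and Lemma 2.3(b), at most $4A/\theta=T/60<r/30$ directions are not regular. Below, $\sum'$ denotes a sum over the regular directions, or over their lines.

*The sum $\alpha_i$.* The lines with $U(\ell)\le2$ contribute at most $2A$ to $\alpha_i$. Let $\alpha_i^*$ be the contribution of the others. Lemma 2.3(b), applied to $U$ with $\omega=1$, gives

$${\sum}'\alpha_i^*\le2A\theta=O(AK). \tag{7}$$

*The sum $\gamma_i$.* By Lemma 2.2,

$${\sum}'\gamma_i\le\theta\sum_iB_i(u,u)\le\theta q=O(A^2). \tag{8}$$

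*The sum $\beta_i$.* Since $|w[\ell]|\le W(\ell)+A/q$,

$$w[\ell]^2\le\frac{2A^2}{q^2}+2\sum_{a\in\ell}W(a)^2+2y_\ell,\qquad y_\ell=\sum_{\substack{a,b\in\ell\\a\ne b}}W(a)W(b).$$

We multiply by $U(\ell)$ and sum the three terms separately.

1. As $\sum_\ell U(\ell)\le(q+1)A$, the first term contributes $O(A^3/q)=O(AK)$.

2. For every point $a$,
$$\sum_{\ell\ni a}U(\ell)=\sum_bU(b)+qU(a)\le A+q\|u\|_1\le4A.$$
So the second term contributes at most $8A\|w\|_2^2=O(AK^2)$.

3. Two distinct points lie on one line, so $\sum_\ell y_\ell\le A^2$. On lines of regular directions, $y_\ell\le\theta^2$. Lemma 2.3(a), applied to $U$ and these lines, gives $\sum'y_\ell U(\ell)\le A\theta^2+A^2$.

Since $K^2\le A$, it follows that

$${\sum}'\beta_i=O(A^2). \tag{9}$$

*Combining the estimates.* By (6), the variance in direction $i$ is at most $3A^3/k^2+R_i$, where

$$R_i=\frac{A^2}{k^2}\alpha_i^*+\frac Ak(\beta_i+\gamma_i).$$

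From (7)–(9) and $k\ge K$ we get $\sum'R_i=O(A^3/k)$. By Markov's inequality, all but $r/30$ regular directions have $R_i=O(A^3/(kr))=O(A^3/k^2)$. For these directions, (2) bounds the variance by

$$O(A^3/k^2)=O(A^3n^4/r^2)=O(q^2n^{-7/2}/r^2)=O(\tau^2n^{-3/2}).$$

This is below $\tau^2/16$ for large $n$. ∎

### 5.2 Predictors

**Definition.** Take any $n+1$ pairs of functions $(u_j,w_j)$, where each function is an average of $k$ elements of $\{0\}\cup\{\pm A\chi_a:a\in G\}$. Let $M_i$ be the median of the $n+1$ numbers $B_i(u_j,w_j)$. Put $h_i=\mathrm{sgn}\,M_i$ if $|M_i|\ge\tau$, and $h_i=0$ otherwise. A vector $h\in\{-1,0,1\}^{q+1}$ obtained in this way is an *$r$-predictor*.

The set of $r$-predictors depends only on the spread and on $r$, and not on $g$. A predictor is specified by $2k(n+1)$ elements, each with at most $2^{n+2}$ possible values. For large $n$, the number of $r$-predictors is therefore at most

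$$2^{2k(n+1)(n+2)}\le2^{r/8}. \tag{10}$$

**Lemma 5.2.** Suppose that $f_g$ has a non-elementary weak representation with at most $Kq$ monomials. Then for some integer $r$ with $T/2<r\le q+1$, there is an $r$-predictor $h$ with $s\ge9r/10$ nonzero entries such that

$$\sum_ih_ig_i\ge7s/9 .$$

*Proof.* Take $I,u,w,r$ from Lemmas 4.2 and 4.3, and write $t_i=B_i(u,w)$. Let $E$ consist of $I$ and the exceptional directions of Lemma 5.1. Then $|E|\le32K+r/15\le r/10$.

Draw $n+1$ independent copies of $(\tilde u,\tilde w)$, and fix $i\notin E$. By Chebyshev's inequality, each estimate differs from $t_i$ by at least $\tau$ with probability at most $1/16$. For the median to do so, at least $(n+2)/2$ of the estimates must. This has probability at most

$$2^{n+1}\,16^{-(n+2)/2}=2^{-n-3}.$$

There are only $q+1$ directions, so some outcome has $|M_i-t_i|<\tau$ for all $i\notin E$. Let $h$ be its predictor.

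If $i\notin E$ and $h_i\ne0$, then $t_i$ is nonzero with sign $h_i$. Since $g_it_i\ge0$, this forces $h_i=g_i$. If $i\notin E$ satisfies (5), then $|t_i|\ge2\tau$, and so $h_i\ne0$. Thus $h$ has $s\ge r-|E|\ge9r/10$ nonzero entries, and at most $|E|\le s/9$ of them disagree with $g$. ∎

## 6 Results for bent functions from a spread

### 6.1 The lower bound

**Theorem 6.1.** There is an absolute constant $n_0$ such that, for every even $n\ge n_0$ and every spread of $\mathbb F_2^n$, all but a fraction $2^{-2^{n/6}}$ of the bent functions $f$ from the spread have the following properties.

(a) Every weak representation of $f$ with $d\le2^{2n/3}/n^5$ monomials is elementary, and is nonzero on at most $(1+2^{-n/3})d$ inputs.

(b) $\pi(f)>2^{2n/3}/n^5$.

*Proof.* Choose $g$ uniformly from $\{-1,1\}^{q+1}$, for the moment without requiring balance. Fix an $r$-predictor $h$ with $s\ge9r/10$ nonzero entries. A sum of $s$ independent uniform signs is at least $\lambda\ge 0$ with probability at most $e^{-\lambda^2/(2s)}$ (Hoeffding, 1963). Hence

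$$\Pr\Big[\sum_ih_ig_i\ge7s/9\Big]\le e^{-49s/162}\le e^{-0.27r}.$$

By (10), the conclusion of Lemma 5.2 holds for $g$ with probability at most

$$\sum_{r>T/2}2^{r/8}e^{-0.27r}\le\sum_{r>T/2}e^{-r/6}\le7e^{-T/12}.$$

The vector $g$ is balanced with probability at least $1/(q+2)$. By Lemma 5.2, the fraction of balanced $g$ for which $f_g$ has a non-elementary weak representation with at most $Kq$ monomials is therefore at most $7(q+2)e^{-T/12}$. By (2), this is below $2^{-q^{1/3}}=2^{-2^{n/6}}$ for large $n$.

For every other balanced $g$, Lemma 4.1 gives (a). A sign-representation is a weak representation that is nonzero on all $2^n$ inputs, so (a) implies (b). ∎

**Remark.** The leading constant in (a) is sharp. Let $\sigma=f_g(0)$, and let $J$ be a nonempty set of directions with $g_i=\sigma$. Then $\sigma\sum_{i\in J}\mathbf 1_{L_i}$ is a weak representation of $f_g$. It has exactly $|J|(q-1)+1$ monomials and is nonzero on the same number of inputs.

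Taking all $q/2+1$ such directions and subtracting $\sigma/2$ gives a sign-representation. Hence $\pi(f_g)\le2^{n-1}+2^{n/2-1}$ for every balanced $g$.

The lower bound passes to odd dimensions. There, a BF is *semi-bent* if all of its spectral coefficients lie in $\{0,\pm2^{-(n-1)/2}\}$.

**Corollary 6.1.** For every sufficiently large odd $n$, some $n$-variable semi-bent function has threshold density greater than $2^{2(n+1)/3}/\big(3(n+1)^5\big)$.

*Proof.* Take a bent function in $n+1$ variables that satisfies Theorem 6.1(b). Fixing one variable gives two semi-bent functions (Sezener & Oztop, 2015, Theorem 5.2). By Lemma 3.1, one of them has at least a third of its density. ∎

### 6.2 About larger exponents

Table 1 collects the bounds discussed above.

| Class of bent functions | Lower bound | Upper bound |
|---|---|---|
| All | $2^{n/2}$ (Bruck, 1990) | $0.75\times2^n$ (Oztop, 2006) |
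| Maiorana–McFarland | $2^{n/2}$ (Bruck, 1990) | $3^{n/2}$ (Theorem 3.1) |
| Almost all from a given spread, $n$ large | $2^{2n/3}/n^5$ (Theorem 6.1) | $2^{n-1}+2^{n/2-1}$ (Section 6.1) |

Table 1: Bounds on the threshold density of bent functions

Theorem 6.1 raises the base of the exponential lower bound from $\sqrt2\approx1.414$ to $2^{2/3}\approx1.587$. This falls short of $\sqrt3\approx1.732$, so we do not exhibit a bent function harder than the Simple Bent functions.

It also leaves open the question of Sezener and Oztop (2015) whether all bent functions of a given dimension have the same density. Products of their 24-monomial polynomials in six variables sign-represent bent functions with $24^{n/6}\approx1.698^n$ monomials when $6$ divides $n$. A lower bound with any larger base would give a negative answer.

The exponent $2/3$ enters the proof twice. The number of directions removed in Lemma 4.2 is of order $K$, and it must stay below $T\approx\sqrt{q/K}$. The variance in Lemma 5.1 is small enough only if $A^3$ is below $q^2$. Up to powers of $n$, both conditions say that $K\le q^{1/3}$.

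## 7 Conclusion

We studied how many monomials are needed to sign-represent the two classical families of bent functions. Every Maiorana–McFarland function can be represented with $3^{n/2}$ monomials, so in high dimensions the conjectured hardest bent functions must lie outside that class. For large even $n$ and any spread, almost all bent functions from the spread need more than $2^{2n/3}/n^5$ monomials, whatever the size of the coefficients. Below that threshold their weak representations are all elementary: a higher-order neuron that may abstain but must never err can decide only about one input per input line.

The proof relies on the random choice of signs, so finding an explicit bent function with such a bound remains open. It also remains open whether typical functions from a spread need a constant fraction of all $2^n$ monomials. A positive answer would confirm the conjecture of Sezener and Oztop up to a constant factor.
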